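# On the largest redundancy of a statistical manifold: the role of Perelman's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher metric determines the redundancy of a parametric source up to the constant term, but no further. We find the exact limit that it imposes beyond that term. On any closed $n$-manifold and for any smooth positive prior, the largest Bayes redundancy among all models with Fisher metric $Ng$ equals $n/2$ plus Perelman's entropy of the prior at scale $1/(2N)$, up to $O(N^{-2})$. We solve this extremal problem to every order in $1/N$, compute the second coefficient, and construct models that attain the expansion. The converse rests on a logarithmic Sobolev inequality that is sharp at every point to every order. For i.i.d. curved exponential families, the $1/N$ coefficient of the minmax redundancy is then at most half the mean scalar curvature, and one half is optimal. We also give bounds for principal subspaces that hold in high dimension.

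## I. Introduction

Universal codes pay for not knowing the source, and model selection uses this price as a measure of complexity. Consider $N$ independent observations from a regular model on a closed $n$-dimensional manifold $M$ with Fisher metric $g$. The formula of Clarke and Barron [2], which is the expected version of Rissanen's [3], reads

$$
\mathcal R_N:=\inf_q\sup_\theta D(p_\theta^N\|q)=\frac n2\log\frac N{2\pi e}+\log \mathrm{vol}_g(M)+o(1).\tag{1}
$$

We call $\mathcal R_N$ the minmax redundancy; it is the quantity called minmax regret in [1].

Mera, Mateus and Carvalho [1] asked how curvature enters the remainder, and proposed the term $-R/(6N)$, where $R$ is the scalar curvature. That term comes from the volume element alone, whereas higher derivatives of the likelihood contribute at the same order. Remark 1 below shows that the proposed formula fails, and that the $1/N$ term is not a function of the Fisher metric at all.

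The question can still be given a purely Riemannian answer, by asking how much redundancy a metric *permits*. For a prior $w=e^{-f}dV_g$, let $I(w,p)$ be the Bayes redundancy of a model $p$, that is, the mutual information between parameter and data. Define

$$
\mathcal G(g,w)=\sup\{I(w,p):\ \text{the Fisher metric of }p\text{ is at most }g\}.\tag{2}
$$

The supremum runs over all outcome spaces. It assumes no independence, identifiability or higher moments of the score. An $N$-sample from a model with metric $g$ is one competitor for $\mathcal G(Ng,w)$. Our main result is a complete expansion in local invariants, which begins

$$
\begin{aligned}
\mathcal G(Ng,w)={}&\frac n2\log\frac N{2\pi e}+\int f\,dw+\frac1{2N}\int\big(R+|df|^2\big)\,dw\\
&+\frac1{N^2}\int\Big(\frac1{24}|\mathrm{Rm}|^2-\frac14|\mathrm{Ric}+\nabla^2f|^2\Big)dw+O(N^{-3}).
\end{aligned}\tag{3}
$$

Here $|\mathrm{Rm}|^2=R_{abcd}R^{abcd}$. For Jeffreys' prior, $f$ is the constant $\log\mathrm{vol}_g(M)$.

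The first line of (3) is exactly $\frac n2+\mathcal W(g,e^{-f},\frac1{2N})$, where

$$
\mathcal W(g,\rho,\tau)=\int\big(4\tau|d\sqrt\rho|^2+\tau R\rho-\rho\log\rho\big)dV_g-n-\frac n2\log(4\pi\tau)\tag{4}
$$

is the entropy that Perelman introduced for the Ricci flow [6]. This gives his functional an operational meaning in coding.

The closest earlier bound is Efroimovich's inequality in $\mathbb R^n$ [7]. Aras, Lee, Pananjady and Courtade [8] derived it by applying a logarithmic Sobolev inequality to the posterior, and we use their device. In flat space it gives the first line of (3) as an upper bound. Refinements of Rissanen's formula for particular classes are due to Dowty [4] for exponential families and to Mourtada [5] for Gaussian location models. Rodriguez [10] noted a formal likeness between $\mathcal W$ and an action arising in model selection. Fisher metrics of heat kernels are studied in [11], [12].

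On the geometric side, Cheng [9] evaluated $\mathcal W$ on concentrated test functions, obtaining $-\tau^2|\mathrm{Rm}|^2/6+o(\tau^2)$, and showed this to be optimal on space forms. We need a matching lower bound on every closed manifold and to all orders. We also need to assemble the near-minimizers into a model with prescribed prior and prescribed Fisher metric. These are the two main steps of the paper.

In Section II we express the redundancy through the posteriors and state the logarithmic Sobolev inequality, which is proved in the Appendix. In Section III we solve the extremal problem and return to i.i.d. sources. Section IV treats principal component analysis (PCA), and Section V concludes.

## II. The Riemannian geometry underlying the Bayes redundancy

Throughout, $M$ is closed and connected, and $w$ is a probability measure with a smooth positive density. For a smooth metric $h$ we write $w=e^{-f_h}dV_h$, and we put $f=f_g$. The parameter $N>0$ is real, and $\epsilon=N^{-1/2}$.

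A *model* is a jointly measurable family of probability densities $p(x|\theta)$ on a $\sigma$-finite space $(\mathcal X,\nu)$, with $\sqrt{p(x|\cdot)}\in H^1(M)$ for almost every $x$. This holds whenever $p(x|\cdot)$ is $C^2$. Its Fisher metric, mixture and Bayes redundancy are

$$
J=4\int d\sqrt p\otimes d\sqrt p\,d\nu,\qquad \bar p=\int p_\theta\,dw,\qquad I(w,p)=\int D(p_\theta\|\bar p)\,dw .
$$

Inequalities for $J$ are understood almost everywhere.

Given a metric $h$, a smooth function $U$, and a probability density $\rho$ with respect to $dV_h$ with $\sqrt\rho\in H^1$, put

$$
\mathcal E(\rho)=\int\big(2\epsilon^2|d\sqrt\rho|_h^2+U\rho-\rho\log\rho\big)dV_h-n-\frac n2\log(2\pi\epsilon^2).
$$

The following is the computation of [8], written as an identity. It will be essential that $h$ may differ from $g$.

**Lemma 1.** *Let $p$ be a model with bounded $J$, and let $\pi_x=p(x|\cdot)e^{-f_h}/\bar p(x)$ be its posterior. With $X\sim\bar p$,*

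$$
I(w,p)=\frac n2\log\frac N{2\pi e}+\int\Big[f_h+\frac12\Big(\frac{\mathrm{tr}_hJ}{N}-n\Big)+\frac{|df_h|_h^2}{2N}+U\Big]dw-\mathbb E\,\mathcal E(\pi_X).
$$

*Proof.* We have $I=\int f_h\,dw+\mathbb E\int\pi_X\log\pi_X\,dV_h$ and $\mathbb E\int U\pi_X\,dV_h=\int U\,dw$. Moreover,

$$
4\,\mathbb E\int|d\sqrt{\pi_X}|_h^2\,dV_h=\iint|2\,d\sqrt p-\sqrt p\,df_h|_h^2\,d\nu\,dw=\int\big(\mathrm{tr}_hJ+|df_h|_h^2\big)dw .
$$

The cross term is integrable by Cauchy–Schwarz. It vanishes because $2\int\sqrt p\,d\sqrt p\,d\nu$ is the weak derivative of the constant $1$. The entropy term is integrable by the Sobolev inequality. Substituting in the definition of $\mathcal E$ gives the claim. ∎

For $h=g$, $J=Ng$, $\tau=1/(2N)$ and $U=\tau R$, the lemma becomes

$$
I(w,p)=\frac n2+\mathcal W(g,e^{-f},\tau)-\mathbb E\,\mathcal W(g,\pi_X,\tau).
$$

We therefore look for a potential $U$ for which $\mathcal E$ is nonnegative and vanishes on enough densities to supply all the posteriors of a model.

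A *natural tensor of weight $j$* is a universal linear combination of contractions of products of the metric, its inverse, the tensors $\nabla^a\mathrm{Rm}$ (weight $a+2$) and the tensors $\nabla^af$ with $a\ge1$ (weight $a$), of total weight $j$. Rank and weight have the same parity, so natural scalars and $2$-tensors of odd weight vanish. In normal coordinates, the Taylor coefficients of order $j\ge1$ of the metric and of $f$ are natural of weight $j$. Those of a natural tensor of weight $i$ are natural of weight $i+j$ [15].

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

**Theorem 1** (logarithmic Sobolev inequality to all orders). *There are natural scalars $U_j$ of weight $2j$, with*

$$
U_1=\tfrac12R,\qquad U_2=\tfrac1{24}|\mathrm{Rm}|^2,
$$

*and polynomials $\phi_j(x,\cdot)$ on $T_xM$ with natural coefficients of weight $j$, all built from $h$ alone, with the following property. Fix $k\ge1$ and a sufficiently small $\delta>0$. Put*

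$$
U=\sum_{j=1}^k\epsilon^{2j}U_j,\qquad \phi=\frac{|y|^2}2+\sum_{j=2}^{2k+1}\epsilon^j\phi_j(x,y),
$$

$$
H_x(\exp_x\epsilon y)=(2\pi\epsilon^2)^{-n/2}\chi(\epsilon^\delta|y|)^2e^{-\phi}\qquad(|y|\le\epsilon^{-\delta}).
$$

*Extend $H_x$ by zero, and let $\rho_x$ be its normalization. Then, for small $\epsilon$, all $x$ and all $\rho$,*

$$
|\mathcal E(\rho_x)|\le C\epsilon^{2k+2},\qquad 
\mathcal E(\rho)\ge c\min_{x\in M}\|\sqrt\rho-\sqrt{\rho_x}\|_2^2-C\epsilon^{2k+2}.\tag{5}
$$

*The constants $c,C>0$ and the threshold for $\epsilon$ are uniform over $C^\infty$-compact sets of metrics $h$.*

The proof is in the Appendix.

**Corollary 1.** *On every closed manifold, Perelman's functional $\mu(g,\tau)=\inf_\rho\mathcal W(g,\rho,\tau)$ satisfies*

$$
\mu(g,\tau)=-\frac{\tau^2}6\max_M|\mathrm{Rm}|^2+O(\tau^3).
$$

*Proof.* For $k=2$ and $\epsilon^2=2\tau$ we have $\mathcal W=\mathcal E-\frac{\tau^2}6\int|\mathrm{Rm}|^2\rho\,dV_g$. The lower bound follows from (5). For the upper bound, use $\rho_x$ at a maximum point of $|\mathrm{Rm}|^2$. ∎

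## III. The largest redundancy for general statistical manifolds

From now on $U$ is the potential of Theorem 1. We first turn the densities $\rho_x$ into posteriors.

**Lemma 2.** *There are natural symmetric $2$-tensors $\Lambda_j$ of weight $2j$ such that, for small $\epsilon$, some model with outcome space $M$ and smooth $\sqrt p$ satisfies*

$$
\epsilon^2J=h+\sum_{j=1}^k\epsilon^{2j}\Lambda_j(h,f_h)+O(\epsilon^{2k+2}),\qquad \sup_x|\mathcal E(\pi_x)|=O(\epsilon^{2k+2}).
$$

*The estimates are uniform on $M$ and over compact sets of metrics $h$.*

*Proof.* Let $\alpha=1+\sum_{j=1}^k\epsilon^{2j}\alpha_j$, where the natural scalars $\alpha_j$ of weight $2j$ are to be chosen. With respect to $\nu=w$, define

$$
p(x|\theta)=\frac{\alpha(x)H_x(\theta)}{Z(\theta)},\qquad Z(\theta)=\int\alpha(x)H_x(\theta)\,dw(x).
$$

Then, with derivatives taken in $\theta$,

$$
J=\frac4Z\int\alpha(x)\,d\sqrt{H_x}\otimes d\sqrt{H_x}\,dw(x)-d\log Z\otimes d\log Z.\tag{6}
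$$

In both integrals substitute $x=\exp_\theta(-\epsilon z)$, and identify $T_xM$ with $T_\theta M$ by parallel transport. Seen from $x$, the point $\theta$ then has coordinate $y=z$. Now Taylor expand in $\epsilon z$ the coefficients of $\phi_j(x,\cdot)$, the functions $\alpha_j(x)$ and $f_h(x)-f_h(\theta)$, the volume element, and the differential of $\exp_x$. All of them have natural coefficients at $\theta$.

Each of $e^{f_h}Z$ and $\epsilon^2e^{f_h}\int\alpha\,d\sqrt{H_x}\otimes d\sqrt{H_x}\,dw$ thus becomes a standard Gaussian integral in $z$. The coefficient of $\epsilon^j$ in the integrand is a polynomial with natural coefficients of weight $j$. The cutoff contributes less than any power of $\epsilon$. For small $\delta$, the remainder after order $2k+1$, and its $\theta$-derivative at fixed $z$, are bounded by $\epsilon^{2k+2}$ times a polynomial times the Gaussian. Odd orders integrate to zero by parity.

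The coefficient of $\epsilon^{2j}$ in $e^{f_h}Z$ is $\alpha_j$ plus a natural scalar determined by $\alpha_1,\dots,\alpha_{j-1}$. Choose the $\alpha_j$ recursively to cancel these coefficients. Then $e^{f_h}Z=1+O(\epsilon^{2k+2})$ in $C^1$.

The posterior is proportional to $H_x/(e^{f_h}Z)$, so it equals $\rho_x$ times a factor $1+O(\epsilon^{2k+2})$ in $C^1$. By (5) and the rescaled form (12) of $\mathcal E$, we get $\mathcal E(\pi_x)=O(\epsilon^{2k+2})$. Finally, (6) gives the expansion of $\epsilon^2J$. Its leading term is the Gaussian mean of $z\otimes z$, which is $h$. ∎

**Theorem 2.** *There are natural scalars $a_j(g,f)$ of weight $2j$ such that, for every $k$,*

$$
\mathcal G(Ng,w)=\frac n2\log\frac N{2\pi e}+\int f\,dw+\sum_{j=1}^k\frac1{N^j}\int a_j\,dw+O(N^{-k-1}).
$$

*One can take*

$$
a_1=\tfrac12\big(R+|df|^2\big),\qquad a_2=\tfrac1{24}|\mathrm{Rm}|^2-\tfrac14|\mathrm{Ric}+\nabla^2f|^2 .
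$$

*The supremum is attained within $O(N^{-k-1})$ by smooth identifiable models whose Fisher metric is exactly $Ng$.*

*Proof.* We may assume $k\ge2$. Define

$$
B_N(h)=\frac n2\log\frac N{2\pi e}+\int\Big[f_h+\frac{\mathrm{tr}_hg-n}2+\frac{|df_h|_h^2}{2N}+\sum_{j=1}^k\frac{U_j(h)}{N^j}\Big]dw .
$$

*Converse.* Lemma 1 and Theorem 1 give, uniformly over compact sets of metrics $h$,

$$
\mathcal G(Ng,w)\le B_N(h)+O(N^{-k-1}).\tag{7}
$$

*Achievability.* Put $h_N=g+\sum_{j=1}^kN^{-j}s_j$, and recall that $f_h=f+\frac12\log\det(g^{-1}h)$. In

$$
h_N+\sum_{i=1}^kN^{-i}\Lambda_i(h_N,f_{h_N}),
$$

the coefficient of $N^{-j}$ is $s_j$ plus an expression in $g,f,s_1,\dots,s_{j-1}$. We choose $s_j$ recursively to make it vanish. By induction, $s_j$ is natural of weight $2j$.

Let $p_N$ be the model of Lemma 2 for $h_N$. By Lemmas 1 and 2,

$$
J_N=N\big(g+O(N^{-k-1})\big),\qquad I(w,p_N)=B_N(h_N)+O(N^{-k-1}).
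$$

The function $B_N(h_N)-\frac n2\log N$ is smooth in $1/N$ near zero. Its Taylor coefficient of order $j\geq1$ is the integral of a natural scalar of weight $2j$.

Take $N'=N(1-C'N^{-k-1})$ with $C'$ large. Then $Ng-J_{N'}$ is a smooth positive definite metric, and $I(w,p_{N'})=B_N(h_N)+O(N^{-k-1})$. By Nash's theorem [16], this metric is induced by a smooth embedding $F$ of $M$ in a Euclidean space. Append to $p_{N'}$ a conditionally independent Gaussian observation with mean $F(\theta)$ and identity covariance. The resulting model is identifiable, has Fisher metric $Ng$, and carries at least as much information. Together with (7), this proves

$$
\mathcal G(Ng,w)=B_N(h_N)+O(N^{-k-1}).\tag{8}
$$

*The coefficients.* Let $h=g+s/N+O(N^{-2})$ in $C^\infty$. Diagonalizing $g^{-1}h$ gives

$$
f_h+\tfrac12(\mathrm{tr}_hg-n)=f+\frac{|s|^2}{4N^2}+O(N^{-3}).
$$

Write $\mathrm{Ric}_f=\mathrm{Ric}+\nabla^2f$. With $w$ fixed, the derivative of $\int(R_h+|df_h|_h^2)\,dw$ at $g$ in the direction $s$ is $-\int\langle s,\mathrm{Ric}_f\rangle\,dw$ [6, §1.1]. Hence, with $a_1,a_2$ as stated,

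$$
B_N(h)=\frac n2\log\frac N{2\pi e}+\int\Big[f+\frac{a_1}N+\frac{a_2+\frac14|s-\mathrm{Ric}_f|^2}{N^2}\Big]dw+O(N^{-3}).
$$

Comparing (7) for $s=\mathrm{Ric}_f$ with (8) forces $s_1=\mathrm{Ric}_f$, and the formulas follow. ∎

Thus the metric that certifies the converse is $g+\mathrm{Ric}_f/N+O(N^{-2})$. To first order, it is the Fisher metric run backwards for time $1/(2N)$ along Perelman's modified Ricci flow $\partial_tg=-2\,\mathrm{Ric}_f$.

Near-extremality alone forces a Bernstein–von Mises property.

**Corollary 2.** *Let $\gamma_x$ be the density proportional to $e^{-Nd_g(x,\cdot)^2/2}$. For large $N$, every model with $J\le Ng$ satisfies*

$$
\mathbb E\min_{x\in M}\|\sqrt{\pi_X}-\sqrt{\gamma_x}\|_2^2\le C\big(\mathcal G(Ng,w)-I(w,p)+N^{-2}\big),
$$

*where $C$ and the threshold for $N$ depend only on $(M,g,w)$.*

*Proof.* Apply Lemma 1 and (5) with $h=g$ and $k=1$. Then use $B_N(g)=\mathcal G(Ng,w)+O(N^{-2})$ and $\|\sqrt{\rho_x}-\sqrt{\gamma_x}\|_2=O(\epsilon^2)$. ∎

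We now return to (1). Call a model *regular* if it is identifiable, has positive definite Fisher metric, and has the form

$$
p(x|\theta)=\exp\big(\langle\eta(\theta),t(x)\rangle-\psi(\theta)\big),
$$

with $\eta$ smooth and $t$ a bounded finite-dimensional statistic. Every smooth positive model on a finite alphabet has this form. Let $w_J$ be Jeffreys' prior, and put $\overline R=\int R\,dw_J$.

**Theorem 3.** *For i.i.d. observations from a regular model with Fisher metric $g$,*

$$
\mathcal R_N\le\frac n2\log\frac N{2\pi e}+\log\mathrm{vol}_g(M)+\frac{\overline R}{2N}+O(N^{-2}).
$$

*The factor $\frac12$ in front of $\overline R$ cannot be lowered. For a surface, the curvature term equals $2\pi/(N\,\mathrm{vol}_g(M))$ times the Euler characteristic.*

*Proof.* By Theorem 2, it suffices to show that $\mathcal R_N=I(w_J,p^N)+O(N^{-2})$. This is a routine equalizer argument.

Write $\ell(\theta,t)=\langle\eta(\theta),t\rangle-\psi(\theta)$ and $t_\theta=\mathbb E_\theta t$. For $t$ near the compact set $\{t_\theta\}$, the function $\ell(\cdot,t)$ has a unique maximizer $\hat\theta(t)$, which is nondegenerate and smooth in $t$. The sample mean $\bar t$ leaves a fixed small ball around $t_\theta$ with exponentially small probability. Log-likelihood ratios are $O(N)$, so this event is negligible. Otherwise, Laplace's method gives, uniformly,

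$$
-\log\bar p(x^N)=-N\ell(\hat\theta(\bar t),\bar t)+\frac n2\log N+F_0(\bar t)+\frac{F_1(\bar t)}N+O(N^{-2}),
$$

with $F_0,F_1$ smooth. The moments of order $j$ of $\bar t-t_\theta$ are polynomials in $1/N$ of size $O(N^{-\lceil j/2\rceil})$, with coefficients smooth in $\theta$. A Taylor expansion with sixth-order remainder therefore yields

$$
D(p^N_\theta\|\bar p)=\frac n2\log\frac N{2\pi e}+\log\mathrm{vol}_g(M)+\frac{b(\theta)}N+O(N^{-2}),
$$

where $b$ is smooth and the constant term is that of [2].

Put $\bar b=\int b\,dw_J$. Replacing $w_J$ by $(1+(b-\bar b)/N)w_J$ multiplies the mixture by $1+(b(\hat\theta)-\bar b)/N+O(N^{-2})$. The new mixture has redundancy $I(w_J,p^N)+O(N^{-2})$ at every $\theta$. Since always $\mathcal R_N\ge I(w_J,p^N)$, the claim follows.

For sharpness, take the von Mises–Fisher model $p(x|\theta)\propto e^{\kappa\langle\theta,x\rangle}$ with $x,\theta\in S^2$, and put $A=\coth\kappa-1/\kappa$. An observation has mean $A\theta$, variance $A'$ along $\theta$, and variance $A/\kappa$ in each orthogonal direction. So $g$ is $\kappa A$ times the unit round metric, and $R=2/(\kappa A)$.

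The posterior belongs to the same family, with concentration $r=\kappa N|\bar x|$. Its divergence from $w_J$ is

$$
\log\frac r{\sinh r}+r\coth r-1=\log\frac{2r}e+O(re^{-2r})\qquad(r\ge1).
$$

Expanding $\log|\bar x|$ around $A\theta$ gives

$$
\mathcal R_N=\log\frac{N\,\mathrm{vol}_g(S^2)}{2\pi e}+\frac R{2N}\Big(1-\frac{\kappa A'}{2A}\Big)+O(N^{-2}).\tag{9}
$$

The bracket tends to $1$ as $\kappa\to\infty$. The statement about surfaces is the Gauss–Bonnet theorem. ∎

**Remark 1.** The bracket in (9) tends to $\frac12$ as $\kappa\to0$. Grouping $j$ observations into one multiplies $g$ by $j$ and leaves the bracket unchanged. A grouped model with small $\kappa$ and an ungrouped model with large $\kappa$ can therefore have the same Fisher metric and different $1/N$ terms.

In the same example, $\log(p(x^N|\hat\theta)/\bar p(x^N))=\log(2r)-\log(1-e^{-2r})$ exactly. The dimension, volume and determinant terms of [1, Theorem 2] already sum to $\log(2r)$. The term $-R/(6N)$ stated there is thus absent, although $R>0$.

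**Remark 2.** The remainder in Theorem 2 is uniform over all models. The one in Theorem 3 cannot be, because the prior is no longer fixed. On a circle of length $L=\pi K$, with $K\ge2$ an integer, take the outcomes $j\in\mathbb Z/K\mathbb Z$. Put $p(j|\theta)=\cos^2\frac{\theta-\pi j}2$ for $|\theta-\pi j|\le\pi$, and zero otherwise. This model has unit Fisher information and minmax redundancy $\log(L/\pi)$, which exceeds $\log(L/\sqrt{2\pi e})$ by a constant for every $K$.

**Remark 3.** This difficulty disappears under symmetry. Suppose that a compact group acts transitively on $M$ by isometries and that the model is equivariant. Then $D(p_\theta\|\bar p)$ is constant for the prior $w_J$, so the minmax and Bayes redundancies coincide. The models $p_N$ above are equivariant. Hence Theorem 2, with $w=w_J$, also gives the complete expansion of the largest *minmax* redundancy of equivariant models with $J\le Ng$.

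## IV. Application to PCA

In PCA the dimension is often comparable to the sample size, and an expansion on a fixed manifold is not enough. In positive curvature, $\mathcal G$ can be bounded at every scale by means of two classical inequalities. Suppose that $\mathrm{Ric}\ge Kg$ with $K>0$, and let $P_t=e^{t\Delta}$. Then [17, §§4.7 and 6.8]

$$
\int u^2\log u^2\,dw_J\le\frac n2\log\Big(1+\frac4{nK}\int|du|^2dw_J\Big)\quad\text{if }\int u^2dw_J=1,\tag{10}
$$

$$
P_t(F^2)-(P_tF)^2\ge\frac{e^{2Kt}-1}K\,|dP_tF|^2 .\tag{11}
$$

**Proposition 1.** *If $\mathrm{Ric}\ge Kg$ with $K>0$, then for every $N>0$,*

$$
\frac n2\log\frac{N+K}{2\pi e}+\log\mathrm{vol}_g(M)\le\mathcal G(Ng,w_J)\le\frac n2\log\Big(1+\frac NK\Big).
$$

*Proof.* For the upper bound, apply (10) to $u^2=p(x|\cdot)/\bar p(x)$ and average over $x$. The mean of $4\int|du|^2dw_J$ is at most $nN$, so Jensen's inequality gives the claim.

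For the lower bound, take the heat kernel $p_t(x|\theta)$ as the model. Apply (11) at $\theta$ to the score in a unit direction $v$. Both the variance of this score and the derivative of its mean along $v$ equal $J_t(v,v)$. Hence $J_t\le N(t)g$, where $N(t)=K/(e^{2Kt}-1)$.

Let $I(t)$ be the Bayes redundancy of $p_t$. The heat equation and the symmetry of the kernel give

$$
I'(t)=-\int\mathrm{tr}_gJ_t\,dw_J\ge-nN(t)=\frac n2\frac d{dt}\log(N(t)+K).
$$

Laplacian and volume comparison give $\int d_g^2\,p_t\,dV_g\le2nt$ and $\int e^{-d_g^2/4t}dV_g\le(4\pi t)^{n/2}$. By Gibbs' inequality, $I(t)\ge\log\mathrm{vol}_g(M)-\frac n2\log(4\pi et)$. Therefore

$$
I(t)-\frac n2\log\frac{N(t)+K}{2\pi e}-\log\mathrm{vol}_g(M)
$$

is nondecreasing and has a nonnegative limit at $t=0$. Finally, $N(t)$ takes every positive value. ∎

For an Einstein metric with $\mathrm{Ric}=Kg$, this lower bound reproduces every displayed term of (3) except $|\mathrm{Rm}|^2/24$.

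Let $M$ now be the Grassmannian of rank-$m$ orthogonal projections $P$ in $\mathbb R^d$, with $d\ge3$ and $1\le m\le d/2$. Give it the metric $g_0=\frac12\mathrm{Tr}(dP^2)$. Then

$$
n=m(d-m),\qquad\mathrm{Ric}=(d-2)g_0,\qquad\mathrm{vol}_{g_0}(M)=\pi^{n/2}\prod_{j=1}^m\frac{\Gamma(j/2)}{\Gamma((d-m+j)/2)} .
$$

Let $\mathcal R^*(S)$ be the supremum of the minmax redundancy over all $O(d)$-equivariant models for $P$ with Fisher metric at most $Sg_0$. For example, $N$ centered Gaussian observations with covariance $I_d+\lambda P$ have $S=N\lambda^2/(1+\lambda)$. Non-Gaussian and dependent observations are allowed as well.

**Corollary 3.** *For all such $m,d$ and all $S>0$,*

$$
0\le\frac{m(d-m)}2\log\Big(1+\frac S{d-2}\Big)-\mathcal R^*(S)\le2m+\frac{m(m-1)}4\log d .
$$

*Proof.* The heat kernel is equivariant, so by Remark 3 both bounds of Proposition 1 apply to $\mathcal R^*(S)$. They differ by $\frac n2\log\frac{2\pi e}{d-2}-\log\mathrm{vol}_{g_0}(M)$. Integrating $(\log\Gamma)'(s)\le\log s-\frac1{2s}$ gives

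$$
\log\frac{\Gamma((d-m+j)/2)}{\Gamma(j/2)}\le\frac{d-m}2\log\frac d{2e}+\frac{j-1}2\log d .
$$

Sum over $j$ and use $\frac n2\log\frac d{d-2}\le2m$. ∎

When $S$ is comparable to $d$ and $m\log d=o(d)$, the uncertainty in this formula is $o(n)$. The curvature correction to the Clarke–Barron value, $\frac n2\log(1+\frac{d-2}S)$, is then of order $n$.

## V. Conclusions and outlook

Curvature does not fix the $1/N$ term of an individual model. It fixes the largest Bayes redundancy compatible with the Fisher metric, and it does so to all orders. Through order $1/N$ this value is $n/2$ plus Perelman's entropy, and every model that approaches it has nearly Gaussian posteriors.

Two questions remain. The extremal models depend on $N$ and are not constructed as $N$-fold products, so the best i.i.d. coefficient for one prescribed metric is not determined here. Remark 2 shows that maximizing over priors as well as models changes the constant term, and we do not know the resulting constant.

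## Appendix: Proof of Theorem 1

We work on the rescaled manifold $(M,\epsilon^{-2}h)$, to which all norms and integrals below refer. With $u=\epsilon^{n/2}\sqrt\rho$, the functional $\mathcal E(\rho)$ becomes

$$
E(u)=\int\big[2|du|^2+(U-c_n)u^2-G(u)\big],\qquad G(s)=s^2\log s^2,\quad c_n=n+\tfrac n2\log2\pi.\tag{12}
$$

We use (12) for unnormalized $u\ge0$ as well. If $\|u\|_2=1$, then $E(\sqrt a\,u)=aE(u)-a\log a$.

Let $E_0$ be the same functional on $\mathbb R^n$ with $U=0$, and put $\Omega(y)=(2\pi)^{-n/4}e^{-|y|^2/4}$. We use two classical facts.

- For nonnegative $u\in H^1(\mathbb R^n)$ with $\|u\|_2=1$, we have $E_0(u)\ge0$, with equality exactly for the translates of $\Omega$ ([18]; [19, Theorem 8.14]).
- The operator $-2\Delta+|y|^2/2-n$ has eigenvalue $2l$ on the Hermite functions of degree $l$. Those of degrees $0$ and $1$ are spanned by $\Omega$ and the $y^a\Omega$.

Steps 3 and 4 follow the methods of Lions [13] and of Bianchi and Egnell [14].

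### Step 1. Approximate critical points

Use coordinates $\theta=\exp_x(\epsilon y)$. Let $\Delta_\epsilon$, $|\cdot|_\epsilon$ and $\omega_\epsilon\,dy$ be the Laplacian, norm and volume element of the rescaled metric. We seek formal series

$$
\phi=\frac{|y|^2}2+\sum_{j\ge2}\epsilon^j\phi_j,\qquad U=\sum_{j\ge2}\epsilon^jV_j,\qquad\beta=\sum_{j\ge2}\epsilon^j\beta_j ,
$$

with $\phi_j$ polynomial in $y$, such that at every $x$

$$
\Delta_\epsilon\phi-\tfrac12|d\phi|_\epsilon^2+\phi-n+U(\exp_x\epsilon y)=\beta(x)\cdot y,\tag{13}
$$

$$
(2\pi)^{-n/2}\int e^{-\phi}\omega_\epsilon\,dy=1,\qquad\int y\,e^{-\phi}\omega_\epsilon\,dy=0.\tag{14}
$$

These equations hold at orders $0$ and $1$. At order $j\geq2$, equation (13) reads

$$
(\Delta-y\cdot\nabla+1)\phi_j+V_j(x)-\beta_j\cdot y=P_j(y).
$$

Here $P_j$ is a polynomial determined by the metric and the earlier terms, including covariant derivatives of the earlier $V_i$.

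The operator on the left acts as $1-l$ on Hermite polynomials of degree $l$. Conditions (14) determine the components of $\phi_j$ of degrees $0$ and $1$. The degree $0$ part of the equation then determines $V_j$, the degree $1$ part determines $\beta_j$, and the higher parts determine the rest of $\phi_j$. So the formal solution exists and is unique. By induction its terms are natural of weight $j$. In particular $V_j=0$ for odd $j$, and we set $U_j=V_{2j}$.

Truncate the series after order $2k+1$. Choose $\delta\in(0,1)$ so small that $\sum_j\epsilon^j|\phi_j|\le1$ on $|y|\le\epsilon^{-\delta}$ for small $\epsilon$. Then $u_x=\epsilon^{n/2}\sqrt{\rho_x}$ is at most $C\Omega$.

The Taylor remainders in (13) and in the Gaussian integrals (14) are bounded by $\epsilon^{2k+2}$ times a polynomial in $y$. The cutoff errors are supported where $\Omega$ is smaller than any power of $\epsilon$. Hence the normalizing factor of $H_x$ is $1+O(\epsilon^{2k+2})$, we have $\int y\,u_x^2=O(\epsilon^{2k+2})$, and

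$$
-2\Delta u_x+(U-c_n)u_x-u_x\log u_x^2=(\beta\cdot y)u_x+e_x,\qquad\|e_x\|_2=O(\epsilon^{2k+2}).\tag{15}
$$

Multiplying by $u_x$ and integrating gives $E(u_x)=O(\epsilon^{2k+2})$. This is the first half of (5).

### Step 2. The first two coefficients

By uniqueness, the formal solution on a Riemannian product is the sum of the solutions on the factors. On a flat manifold $U=0$. The classification of natural scalars [15] therefore shows that $U_1$ is a multiple of $R$ and that

$$
U_2=\lambda_1|\mathrm{Rm}|^2+\lambda_2|\mathrm{Ric}|^2+\lambda_3R^2+\lambda_4\Delta R,
$$

with constants independent of the dimension.

We compute at the pole of a rotationally symmetric metric. Write its radial Laplacian as $\partial_r^2+(\frac{n-1}r+b_1r+b_3r^3+\cdots)\partial_r$, and write $U_1=v_0+v_2r^2+\cdots$. Now put $t=\epsilon^2$ and $r=|y|$, and work modulo $t^3$. Then $\log\omega_\epsilon=tb_1r^2/2+t^2b_3r^4/4$.

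Try $\beta=0$ and $\phi=c+ar^2/2+t^2qr^4/4$. The coefficients of $r^4$, $r^2$ and $1$ in (13) give

$$
q=\tfrac43b_3,\qquad a=1+2tb_1+2t^2\big((n+2)q+v_2\big),\qquad tv_0+t^2U_2=n-na-c,
$$

while (14) gives

$$
c=-\tfrac n2\log(a-tb_1)-\tfrac1{12}t^2n(n+2)b_3 .
$$

It follows that

$$
v_0=-\tfrac32nb_1,\qquad U_2=-nv_2-\tfrac n4b_1^2-\tfrac54n(n+2)b_3 .
$$

On the unit sphere, $b_1=-\frac{n-1}3$, $b_3=-\frac{n-1}{45}$ and $v_2=0$. Hence $U_1=R/2$, and $U_2=n(n-1)/12$ there. On the sphere, $|\mathrm{Rm}|^2$, $|\mathrm{Ric}|^2$ and $R^2$ equal $2n(n-1)$, $n(n-1)^2$ and $n^2(n-1)^2$. These polynomials are linearly independent, so $\lambda_1=\frac1{24}$ and $\lambda_2=\lambda_3=0$.

For the surface $dr^2+(r+r^5)^2d\vartheta^2$ we have $R=-40r^2+O(r^6)$, $b_1=0$, $b_3=4$ and $v_2=-20$. At the pole, $U_2=0$ and the curvature vanishes, but $\Delta R\ne0$. Thus $\lambda_4=0$. The result agrees with the test-function computation in [9].

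### Step 3. Compactness

Call $u$ *admissible* if $u\in H^1$, $u\ge0$ and $\|u\|_2=1$. Along the sequences below, $h$ may vary in the given compact set. Let $\ell_*$ be the lower limit, as $\epsilon\to0$, of the infimum of $E$ over these metrics and all admissible $u$. By Step 1, $\ell_*\le0$.

*Claim. We have $\ell_*=0$. If $\epsilon_i\to0$ and admissible $u_i$ satisfy $E(u_i)\to0$, then along a subsequence $\|u_i-u_{z_i}\|_2\to0$ for some $z_i\in M$.*

Put $p_*=2+4/n$ and $\sigma(u)=\sup_z\int_{B(z,1)}u^2$. Summing the Gagliardo–Nirenberg inequality over a cover by unit balls with bounded overlap gives, uniformly in small $\epsilon$,

$$
\int|u|^{p_*}\le C\sigma(u)^{2/n}\|u\|_{H^1}^2 .\tag{16}
$$

For admissible $u$, Jensen's inequality gives $\int G(u)\le\frac n2\log\int u^{p_*}$. Hence

$$
E(u)\ge2\|du\|_2^2-\tfrac n2\log(1+\|du\|_2^2)-\log\sigma(u)-C .
$$

So $\ell_*$ is finite. Moreover, any sequence with $E(u_i)\to\ell_*$ is bounded in $H^1$ and keeps a fixed positive mass in some balls $B(z_i,1)$.

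In normal coordinates at $z_i$, the metrics converge smoothly on compact sets to the Euclidean metric. A subsequence of $u_i$ converges, weakly in $H^1_{\rm loc}$ and strongly in $L^{p_*}_{\rm loc}$, to some $u\in H^1(\mathbb R^n)$. Its mass $a=\|u\|_2^2$ lies in $(0,1]$.

Take cutoffs with $\zeta_r^2+\eta_r^2=1$ and gradients $O(1/r)$, such that $\zeta_r=1$ on $B_r$ and $\zeta_r=0$ outside $B_{2r}$. Since $G(\zeta_r)+G(\eta_r)\ge-\log2$,

$$
E(u_i)\ge E(\zeta_ru_i)+E(\eta_ru_i)-Cr^{-2}-\log2\int_{B_{2r}\setminus B_r}u_i^2 .
$$

The first term on the right has lower limit at least $E_0(\zeta_ru)$. The second is at least $b_i(\ell_*-o(1))-b_i\log b_i$, where $b_i=1-\|\zeta_ru_i\|_2^2$. Let $i\to\infty$ and then $r\to\infty$, applying Fatou's lemma to $Cu^{p_*}-G(\zeta_ru)\ge0$. We obtain

$$
\ell_*\ge E_0(u)+(1-a)\ell_*-(1-a)\log(1-a).
$$

The Euclidean inequality gives $E_0(u)\ge-a\log a$. Therefore

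$$
0\ge a\ell_*\ge-a\log a-(1-a)\log(1-a)\ge0 .
$$

This forces $a=1$, $\ell_*=0$ and $E_0(u)=0$. So $u$ is a translate of $\Omega$, and no mass escapes. Moving each $z_i$ by a bounded rescaled distance proves the claim.

### Step 4. Coercivity

Fix $C$ such that $|E(u_x)|+4\|e_x\|_2\le C\epsilon^{2k+2}$. We show that there is $\eta_0>0$ such that, for small $\epsilon$, every admissible $u$ with $E(u)\le\eta_0$ satisfies

$$
E(u)\ge\|u-u_x\|_2^2-C\epsilon^{2k+2}\quad\text{for some }x.\tag{17}
$$

Since $\|u-u_x\|_2^2\le2$, this gives the second half of (5) with $c=\min(1,\eta_0/2)$.

Suppose not. By Step 3 there are $\epsilon_i\to0$ and admissible $u_i$ that violate (17) for every $x$ and satisfy $\|u_i-u_{z_i}\|_2\to0$.

For $|\xi|\le1$ put $x=\exp_{z_i}(\epsilon_i\xi)$. Let $y_x$ be the rescaled normal coordinates at $x$ in the frame transported from $z_i$. The continuous maps

$$
\xi\longmapsto\int(u_i-u_x)\,u_x\,y_x
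$$

converge uniformly to $\int\Omega(y)\Omega(y-\xi)(y-\xi)\,dy=-\frac12\xi e^{-|\xi|^2/8}$. By Brouwer's theorem they have zeros $\xi_i\to0$. Let $x_i$ be the corresponding points, and put $v_i=u_i-u_{x_i}$. Then $v_i\ne0$, since (17) fails, and

$$
\|v_i\|_2\to0,\qquad\int v_iu_{x_i}y_{x_i}=0,\qquad2\int v_iu_{x_i}=-\|v_i\|_2^2 .\tag{18}
$$

The function $G''(s)=2\log s^2+6$ is increasing. With $u_i^*=\max(u_i,u_{x_i})$, it follows that

$$
G(u_i)-G(u_{x_i})-G'(u_{x_i})v_i\le\big(3+2\log u_i^*\big)v_i^2,
$$

where the right side is read as zero when $u_i^*=0$. Expand $E$ around $u_{x_i}$, and use $G'(s)=2s\log s^2+2s$ together with (15) and (18). This gives

$$
E(u_i)\ge\|v_i\|_2^2-C\epsilon_i^{2k+2}+Q_i(v_i),
$$

where

$$
Q_i(v)=\int\big[2|dv|^2+(U-c_n-3-2\log u_i^*)v^2\big].
$$

To reach a contradiction, it suffices to show that $Q_i(v_i)>0$ for some large $i$.

Put $\hat v_i=v_i/\|v_i\|_{H^1}$. In coordinates at $x_i$, a subsequence converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some $v\in H^1(\mathbb R^n)$. By (18) and the Gaussian decay of $u_{x_i}$, the limit $v$ is orthogonal to $\Omega$ and to every $y^a\Omega$.

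For $T\ge2$ define $W_T(s)=(T+c_n+3+2\log s)_+$. Then $-c_n-3-2\log s\ge T-W_T(s)$. The function $W_T$ vanishes near zero and is Hölder continuous on $[0,\infty)$ with every exponent in $(0,1]$. Consequently,

$$
\int|W_T(u_i^*)-W_T(u_{x_i})|^{n+2}\le C_T\|v_i\|_2^2\to0 .
$$

By (16) and interpolation, $\hat v_i^2$ is bounded in the dual space $L^{(n+2)/(n+1)}$. The functions $W_T(u_{x_i})$ are supported in a fixed ball and converge uniformly to $W_T(\Omega)$. Since also $U\to0$ uniformly,

$$
Q_i(\hat v_i)\ge\int\big(2|d\hat v_i|^2+T\hat v_i^2\big)-\int_{\mathbb R^n}W_T(\Omega)v^2-o(1).
$$

If $v=0$, the lower limit is at least $2$. Otherwise, lower semicontinuity gives

$$
\liminf_iQ_i(\hat v_i)\ge\int_{\mathbb R^n}\Big[2|dv|^2+\min\Big(T,\frac{|y|^2}2-n-3\Big)v^2\Big].
$$

Let $T\to\infty$ and use monotone convergence. Since $v$ has no Hermite component of degree $0$ or $1$, the limit is at least $(4-3)\|v\|_2^2>0$. In both cases $Q_i(v_i)>0$ for large $i$ in the subsequence. This contradiction proves (17), and with it Theorem 1. ∎
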